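# EXACT DEPTH–LIBRARY FRONTIERS FOR QUANTIZED NEURAL COMPUTATION: TASK NORMS, WORST TARGETS, AND COHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patel and Soltanalian determined the minimax error of a depth-$D$ computation that reuses $M$ operations from a spectrum $a_1\ge a_2\ge\cdots$, when error is measured in $\ell_1$. For general $\ell_q$ they gave bounds within a constant factor. We determine the error exactly for every $1\le q\le\infty$, every spectrum, and every $(D,M)$. For $q\le3$ it is

$$\Delta_q(D,M)=\frac1{2D}\max_{0\le k\le\min\{M,2D\}}\Big(\sum_{i\le k}a_i^q+(2D-k)^qa_{M+1}^q\Big)^{1/q},$$

and the case $q=1$ is their clipped Cesàro law. The analogous formula holds in every 3-concave symmetric norm. The exponent 3 is sharp. Above it a second family of worst targets appears, and we prove that the two families together always attain the frontier. For arbitrarily correlated operations in Hilbert space, we also determine the worst-case frontier up to a factor $1+o(1)$ whenever $\sum_i a_i^2=\infty$. For $a_i=i^{-p}$ with $0<p<1/2$ and an unlimited library, the asymptotic price of correlation is exactly $\sqrt2\,(2p/(1+2p))^p$.

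## 1 Introduction

An exponent describes how error eventually decays, but choosing between two finite resource budgets requires the error itself. Patel & Soltanalian (2026, Theorem 4) found that error for a residual computation which draws $D$ steps from a shared library of $M$ spectral modes:

$$\Delta_1(D,M)=\frac1{2D}\sum_{i=1}^{2D}\max\{a_i,a_{M+1}\}.\tag{1}$$

Their proof uses the linearity of the $\ell_1$ cost on each rounding cell. Their neural model, however, is measured in $L^q$. There, with $A_{q,n}=(\sum_{i\le n}a_i^q)^{1/q}$, their Theorem 6 gives

$$\max\Big\{a_{M+1},\frac{A_{q,D}}{2D}\Big\}\le\Delta_q(D,M)\le a_{M+1}+\frac{A_{q,\min\{D,M\}}}{D}.\tag{2}$$

The two sides can differ by a factor of three.

**The problem we solve:** *What is the exact frontier in $\ell_q$, and which targets attain it?*

Two obstacles arise beyond $\ell_1$. The cost of omitted mass becomes strictly convex, which changes how a worst target divides its mass. Also, a target may place too many coordinates above a half step, so that the depth budget forces some of them to be rounded in the wrong direction. We show that this second effect can determine the frontier precisely when $q>3$.

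**Contributions.**

**C1. The exact frontier in every $\ell_q$.** Theorem 2 replaces (2) by an equality and identifies an optimal library and worst targets.

**C2. A sharp threshold in task geometry.** Half-grid targets are worst in every 3-concave symmetric norm. For $r$-concave norms with $r>3$, we find the best constant in the comparison with them (Theorem 5).

**C3. Saturation and leading constants.** We obtain the exact library saturation criterion for $q\le3$, and the leading constant of every power-law phase for all finite $q$ (Corollaries 3 and 4).

**C4. Coherent operations.** A water-filling profile gives the asymptotically sharp worst case over all Hilbert dictionaries with prescribed amplitudes that are not square-summable (Theorem 7 and Corollary 8).

Sections A to E contain all proofs. Section F states what remains open.

## 2 The resource object in a general norm

Fix a spectrum $a_1\ge a_2\ge\cdots\ge0$ with $a_1>0$ and $a_i\to0$. Let $D\in\mathbb N$ and $M\in\mathbb N\cup\{\infty\}$, with $a_{M+1}=0$ when $M=\infty$. Write $[M]=\{i\in\mathbb N:i\le M\}$.

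We measure targets in units of one step. Let $T_D$ be the set of finitely supported $t\ge0$ with $\sum_it_i\le D$. The *routes* $Z_{D,I}$ of a library $I\subseteq\mathbb N$ are the integer points of $T_D$ supported on $I$.

**Definition 1** (Shared-library width; Patel & Soltanalian, 2026)**.** *For a dictionary $\mathbf v=(v_i)$ in a normed space,*

$$W_{\mathbf v}(D,M)=\frac1D\inf_{|I|\le M}\ \sup_{t\in T_D}\ \inf_{n\in Z_{D,I}}\Big\|\sum_i(t_i-n_i)v_i\Big\|.\tag{3}$$

Taking the closure of the target class does not change this number, because distance to a set is continuous.

A norm $N$ on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes. We write $\Delta_N$ for (3) when $v_i=a_ie_i$ and the norm is $N$, and $\Delta_q$ when $N$ is the $\ell_q$ norm. The *half-grid profile* is

$$H_N(D,M)=\frac1{2D}\max_{0\le k\le\min\{M,2D\}}N\big(a_1,\dots,a_k,(2D-k)a_{M+1},0,\dots\big),\tag{4}$$

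written $H_q$ for $\ell_q$. Its $k$th entry is the error of the target that puts half a step on each of the first $k$ modes and all remaining mass on mode $M+1$.

## 3 An exact law in every $\ell_q$

For $3<q<\infty$ we need one more family of targets. Put

$$w_i=a_i^q,\qquad g(x)=x^q-(1-x)^q,\qquad \mu_q(x)=x(1-x)^q+(1-x)x^q .$$

The function $g$ maps $[1/2,1]$ increasingly onto $[0,1]$. Call a pair of positive integers $(k,R)$ *admissible* if $a_k>0$ and

$$\frac k2<R<\sum_{i\le k}g^{-1}(w_k/w_i).$$

Equivalently, there is a $\theta\in(0,w_k)$, necessarily unique, for which the numbers $\tau_i=g^{-1}(\theta/w_i)$ satisfy $\sum_{i\le k}\tau_i=R$. Define

$$B_{k,R}=\sum_{i\le k}w_i\tau_i^q-R\theta=\sum_{i\le k}w_i\,\mu_q(\tau_i).\tag{5}$$

The two expressions agree because $\mu_q(x)=x^q-xg(x)$. In the weighted norm, $\tau$ is at distance $B_{k,R}^{1/q}$ from every binary vector of length $k$ with $R$ ones. We therefore call it a *hypersimplex center*.

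**Theorem 2** (Exact $\ell_q$ frontier)**.** *For every spectrum and all $D,M$, the library $[M]$ is optimal, and the following formulas hold.*

*(i) If $1\le q\le3$, then*

$$\boxed{\Delta_q(D,M)=H_q(D,M)=\frac1{2D}\max_{0\le k\le\min\{M,2D\}}\Big(\sum_{i\le k}a_i^q+(2D-k)^qa_{M+1}^q\Big)^{1/q}.}\tag{6}$$

*(ii) If $3<q<\infty$, then, with an empty maximum equal to zero,*

$$\boxed{\Delta_q(D,M)=\max\Big\{H_q(D,M),\ \frac1D\max_{\substack{(k,R)\text{ admissible}\\ k\le M,\ R\le D}}B_{k,R}^{1/q}\Big\}.}\tag{7}$$

*(iii) If $q=\infty$, then*

$$\Delta_\infty(D,M)=\max\Big\{a_{M+1},\ \frac{a_1}{2D},\ \frac1D\max_{\substack{1\le k\le\min\{M,D+1\}\\ a_k>0}}\frac{k-1}{\sum_{i\le k}a_i^{-1}}\Big\}.\tag{8}$$

Admissibility forces $R<k<2R$. Evaluating (7) thus requires solving at most $D(D-1)/2$ monotone scalar equations. In all three cases, only $a_1,\dots,a_{\min\{M,2D\}}$ and $a_{M+1}$ enter.

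**Corollary 3** (Library saturation)**.** *Let $1\le q\le3$. Then $\Delta_q(D,\infty)=A_{q,2D}/(2D)$. A finite $M$ attains this value if and only if*

$$a_{M+1}\le\min_{0\le k\le\min\{M,2D-1\}}\frac{\big(\sum_{k<i\le2D}a_i^q\big)^{1/q}}{2D-k}.\tag{9}$$

*For $a_i=i^{-p}$ with $0<p<1/q$, the least such $M$ has order $D^{1+(1-1/q)/p}$.*

**Corollary 4** (Leading constants)**.** *Let $a_i=i^{-p}$ with $p>0$, let $1\le q<\infty$, and put $\beta=pq$. As $D\to\infty$,*

$$\big(D\,\Delta_q(D,\infty)\big)^q\sim\begin{cases}C_{\beta,q}\,D^{1-\beta},&\beta<1,\\ 2^{-q}\log D,&\beta=1,\\ C_{\beta,q},&\beta>1.\end{cases}$$

*For $q\le3$, the constant is $2^{1-\beta-q}/(1-\beta)$ when $\beta<1$, and $2^{-q}\zeta(\beta)$ when $\beta>1$. For $q>3$, it is $\max\{2^{-q}\zeta(\beta),\sup_{k,R}B_{k,R}\}$ when $\beta>1$. For $q>3$ and $\beta<1$, it is*

$$C_{\beta,q}=\max_{0\le\sigma\le1}\Big(\int_0^1g^{-1}(\sigma x^\beta)\,dx\Big)^{\beta-1}\int_0^1x^{-\beta}\mu_q\big(g^{-1}(\sigma x^\beta)\big)\,dx.\tag{10}$$

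## 4 Task geometry and neural realization

Formula (6) does not depend on the loss being a sum over coordinates. A symmetric norm is *$r$-concave* (with constant one; see Lindenstrauss & Tzafriri, 1979) if every finite family $(x_l)$ satisfies

$$\Big(\sum_lN(x_l)^r\Big)^{1/r}\le N\Big(\big(\textstyle\sum_l|x_l|^r\big)^{1/r}\Big),$$

where powers act coordinatewise. Examples are the $\ell_q$ norms with $q\le r$, and sums of such norms. Every symmetric norm is $\infty$-concave. With $\mu_r$ defined by the same expression as above, set

$$\kappa_r=2\max_{0\le x\le1}\mu_r(x)^{1/r}\quad(1\le r<\infty),\qquad\kappa_\infty=2.$$

**Theorem 5** (Sharp half-grid comparison)**.** *For $1\le r\le\infty$, every $r$-concave symmetric norm satisfies*

$$H_N(D,M)\le\Delta_N(D,M)\le\kappa_rH_N(D,M).\tag{11}$$

*The constant is optimal, since $\sup_{a,D,M}\Delta_r/H_r=\kappa_r$. Moreover, $\kappa_r=1$ if and only if $r\le3$.*

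In particular, (6) holds for all spectra and resources exactly when $q\le3$. The reason is that $\mu_r(x)$ is the $r$th absolute central moment of a Bernoulli variable with mean $x$. A fair coin maximizes this moment only up to $r=3$.

The exact law transfers to the routed adapter of Patel & Soltanalian (2026). Its modes are $v_i=a_i\varphi_ie_i\in L^q(P;\ell_q)$ with $\|\varphi_i\|_{L^q(P)}=1$, and finite width $J$ means $a_i=0$ for $i>J$. In their robust execution model, the endpoint is perturbed after the route is chosen. The perturbation is any vector of task norm at most $D\rho$ under write-back, or at most $\rho$ under error feedback.

**Corollary 6** (Exact routed and executed laws)**.** *For $1\le q<\infty$, the width of the routed adapter equals $\Delta_q(D,M)$. Its robust minimax error is $\Delta_q(D,M)+D\rho$ under write-back and $\Delta_q(D,M)+\rho$ under error feedback.*

## 5 Coherence changes the constant

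We now drop the assumption that operations write to separate coordinates. Let

$$\Delta^{\rm coh}(D,M)=\sup\{W_{\mathbf v}(D,M):v_i\in\ell_2,\ \|v_i\|_2=a_i\}.$$

The library may depend on the dictionary. The relevant profile is

$$V=V(D,M)=\max\Big\{\sum_{i\le M}a_i^2f_i(1-f_i)+a_{M+1}^2u^2:\ 0\le f_i\le1,\ u\ge0,\ \sum_{i\le M}f_i+u\le D\Big\}.\tag{12}$$

Some maximizer has the water-filling form $f_i=\frac12(1-\theta/a_i^2)_+$ on the nonzero modes (Section E.1). Computing $V$ is therefore a one-parameter problem.

**Theorem 7** (Coherent Hilbert frontier)**.** *For every spectrum and all $D,M$,*

$$\Big(1-\sqrt{2/D}\Big)V\le\big(D\,\Delta^{\rm coh}(D,M)\big)^2\le\Big(\sqrt V+\frac{a_1}2\Big)^2.\tag{13}$$

**Corollary 8** (Price of coherence)**.**

*(a) For all $D,M$, we have $\Delta_2\le\Delta^{\rm coh}\le\sqrt2\,\Delta_2+a_1/(2D)$.*

*(b) If $\sum_ia_i^2=\infty$, then $\Delta^{\rm coh}(D,M)\sim\sqrt{V(D,M)}/D$ as $D\to\infty$, uniformly in $M$.*

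*(c) If $a_i=i^{-p}$ with $0<p<1/2$, then*

$$\lim_{D\to\infty}\frac{\Delta^{\rm coh}(D,\infty)}{\Delta_2(D,\infty)}=\sqrt2\,\Big(\frac{2p}{1+2p}\Big)^p.$$

Letting $p\downarrow0$ in (c) shows that the factor $\sqrt2$ in (a) cannot be lowered. The nearly worst dictionaries give their leading modes a small common component. That component penalizes idle steps, so a route can no longer save error by rounding every small coordinate down.

## 6 Related work and conclusion

**Positioning.** The closest work is Patel & Soltanalian (2026), which builds on Soltanalian (2026). We take from it the model, the half-grid witnesses, the reduction to rounding fractional parts under a budget, and the two identities behind Corollary 6. Its arXiv version also reports that $\ell_2$ saturation depends on the spectrum (Proposition 21 there). We know that proposition only through its summary in their main text, so we claim no priority for the orthogonal case $q=2$ taken alone.

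For the unweighted probability simplex, Reznik (2010) gives covering radii of the grid in $\ell_1,\ell_2,\ell_\infty$, and Bomze et al. (2014) treat all $\ell_p$ norms. With equal amplitudes, our hypersimplex centers are the classical holes of the lattice $A_{k-1}$ (Conway & Sloane, 1999). Theorem 2 handles arbitrary weights, idle steps and library selection, where permutation symmetry is unavailable. Exact formulas are also known for best $n$-term approximation of diagonal operators, through work of Stepanets and Gao (see Nguyen & Nguyen, 2021). There the coefficients are free real numbers and no rounding occurs.

For correlated operations, Patel & Soltanalian (2026) observe that (1) remains an upper bound. On the spectra of Corollary 8(c), that bound has order $D^{-p}$, while the true Hilbert order is $D^{-p-1/2}$. Such improvements of Maurey's rate are classical (Ball & Pajor, 1990; Makovoz, 1996), and discrepancy methods give general bounds up to constants (Reis & Rothvoss, 2022). Our contribution is the leading constant, jointly in $D$ and $M$. Tinarrage (2026) finds the sharp dimension-dependent constant when all atoms share one norm bound; see also Pinasco (2026).

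Our rounding procedures are systematic sampling (Madow, 1949) and pivotal sampling (Deville & Tillé, 1998). Tinarrage also uses the latter for covering estimates, and choosing pivots geometrically is an idea of Grafström et al. (2012). We claim no novelty for the elementary Bernoulli moment inequality.

**Conclusion.** The depth–library problem has an exact solution in every $\ell_q$. Half-grid targets determine it up to $q=3$, and hypersimplex centers supply the only correction at larger finite $q$. In Hilbert space, for spectra that are not square-summable, the worst correlation changes the leading constant by a computable factor of at most $\sqrt2$.

## Reproducibility statement

No result depends on numerical computation. The appendices use no theorem from the cited papers without proof.

## AI use statement

An AI system developed the results and wrote the text. The proofs have not been machine-checked.

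## References

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, Cambridge University Press, 1990.

I. M. Bomze, S. Gollowitzer, and E. A. Yıldırım. Rounding on the standard simplex: regular grids for global optimization. *Journal of Global Optimization*, 59:243–258, 2014.

J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85:89–101, 1998.

A. Grafström, N. L. P. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 68:514–520, 2012.

J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

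Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

V. K. Nguyen and V. D. Nguyen. Best $n$-term approximation of diagonal operators and application to function spaces with mixed smoothness. arXiv:2108.12974, 2021.

K. S. Patel and M. Soltanalian. Scaling laws for quantized neural computation: Geometry, synthesis, and execution. arXiv:2612.00664, 2026.

D. Pinasco. Small subset sums in Euclidean space: the sharp constant and its extremal families. arXiv:2611.39059, 2026.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

Y. A. Reznik. Quantization of discrete probability distributions. arXiv:1008.3597, 2010.

M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.

R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

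## A Notation and half-grid geometry

Products such as $ax$ are coordinatewise. A symmetric norm is nondecreasing in the absolute value of each coordinate, because it is even and convex in that coordinate.

### A.1 Flooring

All upper bounds use the library $[M]$. Given $t\in T_D$, let $m$ be the largest $i\le M$ with $a_it_i>0$, or $m=1$ if there is none. Thus $m$ is finite and $a_m>0$. Put

$$f_i=t_i-\lfloor t_i\rfloor\ \ (i\le m),\qquad u=\sum_{j>M}t_j,\qquad R=D-\sum_{i\le m}\lfloor t_i\rfloor.$$

Then $R\in\{0,\dots,D\}$ and

$$\sum_{i\le m}f_i+u\le R.\tag{14}$$

Each $z\in\{0,1\}^m$ with $\sum_iz_i\le R$ defines a route, with $n_i=\lfloor t_i\rfloor+z_i$ for $i\le m$ and $n_i=0$ otherwise. Its coefficient errors are $f_i-z_i$ for $i\le m$ and $t_j$ for $j>M$. The modes $m<i\le M$ contribute nothing.

### A.2 Two lemmas

**Lemma 9** (Half-grid witnesses)**.** *Every symmetric norm satisfies $\Delta_N\ge H_N$.*

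*Proof.* Fix a library $I$ and $k\le\min\{M,2D\}$. If $M=\infty$, take $t=\frac12\mathbf 1_{[k]}$. Otherwise choose $j\le M+1$ outside $I$ and take $t=\frac12\mathbf 1_{[k]}+(D-k/2)e_j$. Every route satisfies $|t_i-n_i|\ge t_i$ for all $i$, so its error is at least $N(at)$.

If $M=\infty$ or $j>k$, symmetry and monotonicity give

$$2N(at)\ge N\big(a_1,\dots,a_k,(2D-k)a_{M+1}\big).$$

If $j\le k$, coordinates $j$ and $k+1$ of $2at$ equal $(\alpha+\gamma,0)$, where $\alpha=a_j$ and $\gamma=(2D-k)a_j$. The pair $(\alpha,\gamma)$ is a convex combination of this pair and its transposition. Substituting it cannot increase the norm. Since $a_j\ge a_{M+1}$, the same inequality follows. □

**Lemma 10** (Capped targets)**.** *Let $x\in T_D$ satisfy $x_i\le1/2$ for $i\le M$. Then $x$ is a convex combination of vectors of the forms*

$$\tfrac12\mathbf 1_S\quad\text{and}\quad\tfrac12\mathbf 1_S+(D-|S|/2)e_j,\qquad S\subseteq[M],\ |S|\le2D,\ j>M.$$

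*Consequently $N(ax)\le D\,H_N(D,M)$ for every symmetric norm.*

*Proof.* On the finite support of $x$, the constraints define a polytope. At a vertex, at most one coordinate lies strictly between its individual bounds, and such a coordinate can exist only if the total mass is $D$. That coordinate is then a multiple of $1/2$, so its index exceeds $M$. Hence the vertices have the stated forms. Each satisfies the norm bound by symmetry and monotonicity, and convexity extends the bound to $x$. □

## B Proofs for concave norms

### B.1 Rounding only above the half step

*Proof of (11).* The lower bound is Lemma 9. For the upper bound, use Section A.1. Set $x_i=\min\{f_i,1/2\}$ for $i\le m$, $x_j=t_j$ for $j>M$, and $x_i=0$ otherwise. Lemma 10 applies to $x$. If $r=\infty$, the choice $z=0$ suffices, because $f_i\le2x_i$.

Let $r<\infty$ and put $p_i=f_i\mathbf 1\{f_i>1/2\}$. By (14), disjoint half-open intervals of lengths $p_1,\dots,p_m$ fit inside $[0,R)$. Draw $U$ uniformly from $[0,1)$, and let $z_i$ indicate that the $i$th interval meets $U+\mathbb Z$. Then $\mathbb Ez_i=p_i$, and $\sum_iz_i\le R$ always.

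If $f_i\le1/2$, then $|f_i-z_i|=x_i$. If $f_i>1/2$, then

$$\mathbb E|f_i-z_i|^r=\mu_r(f_i)\le(\kappa_r/2)^r=(\kappa_rx_i)^r.$$

Also $\kappa_r\ge1$, because $\mu_r(1/2)=2^{-r}$. The error vector $\varepsilon=a(t-n)$ therefore satisfies $(\mathbb E|\varepsilon|^r)^{1/r}\le\kappa_r\,ax$ coordinatewise. It takes finitely many values, so $r$-concavity gives

$$\big(\mathbb EN(\varepsilon)^r\big)^{1/r}\le N\big((\mathbb E|\varepsilon|^r)^{1/r}\big)\le\kappa_rN(ax)\le\kappa_rD\,H_N.$$

Some outcome has norm at most this bound. □

### B.2 The threshold

With $v=x(1-x)$, we have $\mu_3(x)=v(1-2v)\le1/8$. Since $L^r$ norms on a probability space increase with $r$, it follows that $\kappa_r=1$ for $r\le3$.

For $3<r<\infty$, expansion at $s=0$ gives

$$2^r\mu_r\Big(\frac{1+s}2\Big)=(1-s^2)\frac{(1+s)^{r-1}+(1-s)^{r-1}}2=1+\frac{r(r-3)}2s^2+O(s^4),$$

so $\kappa_r>1$. Optimality of $\kappa_r$ is proved in Section C.5.

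## C Proof of the exact $\ell_q$ theorem

The $\ell_q$ norm is $q$-concave, so Section B proves Theorem 2(i). Sections C.1 to C.3 prove part (ii) and assume $3<q<\infty$. We first establish the witnesses. We then bound the worst rounding cost by a single maximization, and finally classify its maximizers.

### C.1 Hypersimplex witnesses

**Lemma 11.** *If $(k,R)$ is admissible and $R\le D$, then $(D\Delta_q(D,M))^q\ge B_{k,R}$ for every $M$.*

*Proof.* Take $t=\tau+(D-R)e_1\in T_D$. For any route $n$ in any library, put $z=n-(D-R)e_1$. This is an integer vector with $\sum_{i\le k}z_i\le R$.

The convex function $y\mapsto w_i|\tau_i-y|^q+\theta y$ takes the value $w_i\tau_i^q$ at both $0$ and $1$. It is therefore at least $w_i\tau_i^q$ at every integer, including the negative ones. Summing gives

$$\|a(t-n)\|_q^q\ge\sum_{i\le k}w_i\tau_i^q-\theta\sum_{i\le k}z_i\ge B_{k,R}.\qquad\square$$

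Lemmas 9 and 11 prove the lower bound in (7).

### C.2 Pricing the depth budget

Fix $t\in T_D$, use Section A.1, and put $c=a_{M+1}^q$. The omitted modes contribute at most $cu^q$ to the $q$th power of the error.

Rounding coordinate $i$ up instead of down saves $\gamma_i=w_ig(f_i)$. Round up the coordinates with the $R$ largest positive savings, or all those with positive savings if there are fewer. Let $\theta$ be the $(R+1)$st largest of the numbers $(\gamma_i)_+$, with $\theta=0$ if $m\le R$. Then $0\le\theta\le w_1$, and the total saving is $R\theta+\sum_i(\gamma_i-\theta)_+$. This route therefore satisfies

$$\|a(t-n)\|_q^q\le\sum_{i\le m}\min\{w_if_i^q,\ w_i(1-f_i)^q+\theta\}-R\theta+cu^q.\tag{15}$$

Define $\tau_i(\theta)=g^{-1}(\min\{1,\theta/w_i\})$ and $x_i=\min\{f_i,\tau_i(\theta)\}$. The $i$th minimum in (15) is at most $w_ix_i^q$. This is immediate if $f_i\le\tau_i$. Otherwise $\tau_i<1$, and

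$$w_i(1-f_i)^q+\theta\le w_i(1-\tau_i)^q+\theta=w_i\tau_i^q.$$

By (14), we may increase $u$ until $\sum_ix_i+u=R$. Hence (15) is at most the maximum $\Phi^*$ of

$$\Phi(R,\theta,x,u)=\sum_{i\le m}w_ix_i^q+cu^q-R\theta$$

over the compact set

$$R\in\{0,\dots,D\},\quad0\le\theta\le w_1,\quad0\le x_i\le\tau_i(\theta),\quad u\ge0,\quad\sum_{i\le m}x_i+u=R.\tag{16}$$

### C.3 Classification of maximizers

**Proposition 12.** *Either $\Phi^*\le(DH_q)^q$, or $\Phi^*=B_{k,R}$ for an admissible pair with $k\le m$ and $R\le D$.*

*Proof.* Choose a maximizer with $R$ as small as possible, and fix its $R$ and $\theta$. If $R=0$, then $\Phi^*=0$. If $\theta=0$, then every $x_i\le1/2$, and Lemma 10 gives $\Phi^*\le(DH_q)^q$. Here we place $u$ on mode $M+1$, or discard it if $M=\infty$. Assume from now on that $R\ge1$ and $\theta>0$.

*Step 1: no maximizer with this $R$ has a coordinate $x_i=1$.* Such a coordinate requires $\theta\ge w_i$. Replacing $(x_i,R)$ by $(0,R-1)$ preserves (16) and changes $\Phi$ by $\theta-w_i\ge0$. This contradicts the choice of $R$.

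*Step 2: at most one variable is free.* Among maximizers with the fixed $(R,\theta)$, take the one whose $x$ is lexicographically largest. Call $x_i$ *free* if $0<x_i<\tau_i$, and call $u$ free if $u>0$.

If two variables were free, we could move a small mass between them in either direction. Since $\Phi$ is convex in $(x,u)$, both resulting points would be maximizers. One of them would have lexicographically larger $x$, which is impossible.

*Step 3: the coordinates fill in order.* Put $h_i=w_i\tau_i^q$. We claim that

$$\tau_i\le\tau_j\quad\text{and}\quad h_i\ge h_j\qquad(i<j).\tag{17}$$

The first inequality follows from $w_i\ge w_j$. For the second, note that $h_i=w_i\le\theta$ when $w_i\le\theta$. When $w_i\ge\theta$,

$$h_i=\frac{\theta}{1-(1/\tau_i-1)^q}\ge\theta,$$

and this expression decreases as $\tau_i$ increases. This proves (17).

Suppose that $i<j$, $x_i<\tau_i$ and $x_j>0$. By Step 2, at least one of the following cases holds.

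- If $x_j=\tau_j$, move the mass $\delta=\tau_i-x_i\le\tau_j$ from $j$ to $i$. The gain is $h_i[1-(1-\delta/\tau_i)^q]$ and the loss is $h_j[1-(1-\delta/\tau_j)^q]$. By (17), the gain is at least the loss.
- If $x_i=0$, move the mass $\min\{x_j,\tau_i\}$ from $j$ to $i$. The gain is $w_ix_j^q$ or $h_i$. Both are at least $w_jx_j^q$, which bounds the loss.

Each case produces a lexicographically larger maximizer, so no such pair $i<j$ exists.

Let $k\ge0$ be maximal with $x_i=\tau_i$ for all $i\le k$. Then $x_j=0$ for $j>k+1$. The remainder

$$s(\theta)=R-\sum_{i\le k}\tau_i(\theta)$$

is either zero or carried entirely by the one free variable, which is $x_{k+1}$ or $u$.

If $k=0$, a slight decrease of $\theta$ preserves (16) and increases $\Phi$. Thus $k\ge1$. Step 1 now gives $\tau_k<1$, so $0<\theta<w_k\le w_1$.

*Step 4: the remainder vanishes.* Suppose $s(\theta)>0$, and let $w'\in\{w_{k+1},c\}$ be the weight of the free variable. For $\vartheta$ near $\theta$, set $x_i=\tau_i(\vartheta)$ for $i\le k$ and give the free variable the value $s(\vartheta)$. This point satisfies (16) for all $\vartheta$ in an open interval around $\theta$. Its value is

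$$G(\vartheta)=\sum_{i\le k}w_i\tau_i(\vartheta)^q+w's(\vartheta)^q-R\vartheta.$$

Differentiating $w_ig(\tau_i)=\vartheta$ gives

$$\frac{d}{d\vartheta}\,w_i\tau_i^q=\frac{\tau_i^{q-1}}{\tau_i^{q-1}+(1-\tau_i)^{q-1}}.$$

This derivative is strictly increasing, so the sum in $G$ is strictly convex.

Next, $g''(x)=q(q-1)[x^{q-2}-(1-x)^{q-2}]\ge0$ on $[1/2,1]$. Each $\tau_i$ is therefore concave. Hence $s$ is convex and positive near $\theta$, and $s^q$ is convex there. Thus $G$ is strictly convex near $\theta$ and cannot have a maximum at $\theta$, a contradiction.

We conclude that $\sum_{i\le k}\tau_i(\theta)=R$ with $0<\theta<w_k$, and that all other variables vanish. The pair $(k,R)$ is admissible, and $\Phi^*=B_{k,R}$ by (5). □

Since $m\le M$, Proposition 12 proves the upper bound in (7).

### C.4 The maximum norm

*Proof of Theorem 2(iii).* For $a_k>0$, put $s_k=(k-1)/\sum_{i\le k}a_i^{-1}$.

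*Lower bound.* Lemma 9 gives the first two entries of (8). For $k\le D+1$, take

$$t=\sum_{i\le k}\frac{s_k}{a_i}e_i+(D-k+1)e_1\in T_D.$$

For any route $n$, the integer vector $z=n-(D-k+1)e_1$ satisfies $\sum_{i\le k}z_i\le k-1$. Some $i\le k$ therefore has $z_i\le0$, and the error in that coordinate is at least $s_k$.

*Upper bound.* Let $s$ be $D$ times the right side of (8). In Section A.1, round up exactly the coordinates in $S=\{i\le m:a_if_i>s\}$. To see that this is allowed, suppose $S$ contained a subset $S'$ of size $k=R+1$. Then $k\le\min\{m,D+1\}$, and

$$R\ge\sum_{i\in S'}f_i>s\sum_{i\in S'}a_i^{-1}\ge s_k\sum_{i\le k}a_i^{-1}=R,$$

a contradiction.

Each $i\in S$ has $f_i>1/2$, so its error is less than $a_1/2\le s$. The other retained coordinates have error at most $s$ by the definition of $S$. Omitted coordinates have error at most $Da_{M+1}\le s$. □

### C.5 Sharpness and consistency checks

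*Completion of the proof of Theorem 5.* Optimality of $\kappa_r$ is immediate for $r\le3$. For $3<r<\infty$, take $a=\mathbf 1_{[k]}$, $M=k$ and $D=R$, where $k/2<R<k$. The pair $(k,R)$ is admissible with $\tau_i=R/k$, and $H_r=k^{1/r}/(2D)$. Lemma 11 gives

$$\Delta_r/H_r\ge2\mu_r(R/k)^{1/r}.$$

These fractions are dense in $[1/2,1]$, and $\mu_r(x)=\mu_r(1-x)$. The supremum is therefore $\kappa_r$. For $r=\infty$, take $a=\mathbf 1_{[D+1]}$ and $M=D+1$. Then (8) gives the ratio $2D/(D+1)\to2$. □

At $q=1$, the entries of (6) are nondecreasing in $k$, which recovers (1).

For a small case where half-grid targets are not worst, take $q=4$, $a=(1,1,1,0,\dots)$, $D=2$ and $M=3$. Then $(DH_4)^4=3/16$. The target $t=(2/3,2/3,2/3)$ has the larger optimal cost $2(1/3)^4+(2/3)^4=2/9=B_{3,2}$.

## D Saturation, constants, and the neural lifting

*Proof of Corollary 3.* The value at $M=\infty$ follows from (6), and $\Delta_q(D,M)\ge\Delta_q(D,\infty)$ by definition. Equality holds exactly when $\sum_{i\le k}a_i^q+(2D-k)^qa_{M+1}^q\le A_{q,2D}^q$ for every $k$ in (6). This rearranges to (9).

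The right side of (9) lies between $(2D)^{1/q-1}a_{2D}$ and $A_{q,2D}/(2D)$. For $a_i=i^{-p}$ with $pq<1$, both have order $D^{1/q-1-p}$. This gives the stated order of $M$. □

*Proof of Corollary 4.* We have $(DH_q(D,\infty))^q=2^{-q}\sum_{i\le2D}i^{-\beta}$, which settles $q\le3$. Let $q>3$. For an admissible pair, put $\sigma=\theta/w_k\in(0,1)$, so that $\tau_i=g^{-1}(\sigma(i/k)^\beta)$.

If $\beta>1$, let $D\to\infty$ in (7). The limit is finite because $B_{k,R}\le\zeta(\beta)$.

If $\beta=1$, note that $g'$ is bounded away from zero, so $\mu_q\circ g^{-1}$ is Lipschitz. Hence $\mu_q(\tau_i)\le2^{-q}+O(i/k)$. Since $k<2D$, we get $B_{k,R}\le2^{-q}\log(2D)+O(1)$, as required.

If $\beta<1$, denote the two integrals in (10) by $\nu(\sigma)$ and $b(\sigma)$. Let $\nu_k,b_k$ be their Riemann sums at the points $i/k$. These converge uniformly in $\sigma$, because $g^{-1}(\sigma x^\beta)$ is uniformly continuous on $[0,1]^2$ and $x^{-\beta}$ is decreasing and integrable. An admissible pair has $R=k\nu_k(\sigma)$, and so

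$$B_{k,R}=k^{1-\beta}b_k(\sigma)=R^{1-\beta}\nu_k(\sigma)^{\beta-1}b_k(\sigma).$$

Pairs with bounded $k$ contribute $O(1)$, and the half-grid constant is the value of the expression in (10) at $\sigma=0$. This proves the asymptotic upper bound.

Conversely, fix $\sigma\in(0,1)$, and take $R=D$ and $k=\lfloor D/\nu(\sigma)\rfloor$. The function $\nu$ is continuous and strictly increasing, and $\nu_k\to\nu$ uniformly. For large $D$, the equation $\nu_k(\sigma_D)=D/k$ therefore has a solution in $(0,1)$, and $\sigma_D\to\sigma$. These pairs are admissible and satisfy $B_{k,D}/D^{1-\beta}\to\nu(\sigma)^{\beta-1}b(\sigma)$. Taking the supremum over $\sigma$ completes the proof. □

*Proof of Corollary 6.* Tonelli's theorem gives $\|\sum_iy_ia_i\varphi_ie_i\|_{L^q(P;\ell_q)}=\|ay\|_q$, so the two widths agree. In any nonzero normed space, $\sup_{\|e\|\le r}\|y-e\|=\|y\|+r$. Apply this with $r=D\rho$ or $r=\rho$ before optimizing over routes, targets and libraries. □

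## E Proofs for coherent operations

### E.1 The water-filling profile

The maximum in (12) is attained even when $M=\infty$. Indeed, the feasible set is compact in the product topology. The objective is continuous there, because its tail beyond index $K$ is at most $Da_K^2$.

Take a maximizer. Without decreasing the objective, we may assume that $f_i\le1/2$, that $f_i=0$ when $a_i=0$, and that $\sum_if_i+u=D$. Let $S=\{i:f_i>0\}$.

A small mass can be moved from any positive variable to any other variable. All positive variables therefore have the same partial derivative $\theta\ge0$, and all others have derivative at most $\theta$:

$$a_i^2(1-2f_i)=\theta\ \ (i\in S),\qquad a_i^2\le\theta\ \ (i\in[M]\setminus S),\qquad2a_{M+1}^2u=\theta\ \text{ if }u>0.\tag{18}$$

This gives the stated form of $f$. The set $S$ is finite: if $\theta>0$ then $a_i^2\ge\theta$ on $S$, and if $\theta=0$ then $f_i=1/2$ on $S$. Finally, (18) implies

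$$V\ge\theta\sum_if_i+\frac{\theta u}2\ge\frac{\theta D}2.\tag{19}$$

### E.2 Lower bound in Theorem 7

Put $\eta=(2D)^{-1/2}$ and let $e_0,e_1,\dots$ be orthonormal. Define

$$v_i=\sqrt{\eta\theta}\,e_0+\sqrt{a_i^2-\eta\theta}\,e_i\quad(i\in S),\qquad v_i=a_ie_i\quad(i\notin S).$$

Then $\|v_i\|=a_i$. Since $a_i^2\ge\theta$ on $S$, the squared $e_i$ coefficient of each $v_i$ is at least $(1-\eta)a_i^2$.

Given a library $I$, choose $j\le M+1$ outside $I$ and take $t=f+ue_j$. If $M=\infty$, take $t=f$. For a route $n$, put $s=\sum_{i\in S}(n_i-t_i)$. Then

$$\Big\|\sum_i(t_i-n_i)v_i\Big\|^2\ge\eta\theta s^2+(1-\eta)\sum_ia_i^2(t_i-n_i)^2.$$

For finite $M$ we have $n_j=0$, $a_j\ge a_{M+1}$ and $(f_j+u)^2\ge f_j^2+u^2$, where $f_{M+1}=0$. In either case, the last sum is thus at least $\sum_{i\in S}a_i^2(f_i-n_i)^2+a_{M+1}^2u^2$. Now use

$$(f_i-n_i)^2=f_i(1-f_i)+(1-2f_i)(n_i-f_i)+n_i(n_i-1).$$

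The final term is nonnegative for integer $n_i$. By (18), the sum is at least $V+\theta\sum_{i\in S}(n_i-f_i)\ge V+\theta s$. Completing the square and using (19) gives

$$\Big\|\sum_i(t_i-n_i)v_i\Big\|^2\ge(1-\eta)V-\frac\theta{4\eta}\ge\Big(1-\eta-\frac1{2\eta D}\Big)V=\Big(1-\sqrt{2/D}\Big)V.\qquad\square$$

### E.3 Upper bound in Theorem 7

Fix a dictionary and a target, and let $f,u,R$ now be as in Section A.1. Add a dummy coordinate with $v_0=0$, $a_0=0$ and

$$f_0=\Big\lceil\sum_{i=1}^mf_i\Big\rceil-\sum_{i=1}^mf_i.$$

The total mass is then an integer, and it is at most $R$. We round $f$ by a martingale $y$ that preserves this mass.

Suppose $y$ has $d>0$ fractional coordinates, forming a set $F$. Integrality of the mass gives $d\ge2$. We have

$$\sum_{\{i,j\}\subseteq F}\|v_i-v_j\|^2=d\sum_{i\in F}a_i^2-\Big\|\sum_{i\in F}v_i\Big\|^2\le\frac d{d-1}\sum_{\{i,j\}\subseteq F}(a_i^2+a_j^2).$$

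Hence some pair in $F$ satisfies $\|v_i-v_j\|^2\le\frac d{d-1}(a_i^2+a_j^2)$. Replace $(y_i,y_j)$ by $(y_i+\xi,y_j-\xi)$, where $\xi$ has mean zero and takes the two values $\min\{1-y_i,y_j\}$ and $-\min\{y_i,1-y_j\}$. Each step makes at least one more coordinate integral. After at most $m$ steps we reach a binary vector $z$ with $\sum_{i\ge1}z_i\le R$.

Consider the potential $\Pi(y)=\sum_ia_i^2y_i(1-y_i)$. Conditionally on the past, one step lowers it in expectation by

$$\delta=(a_i^2+a_j^2)\,\mathbb E\xi^2\ge0.$$

The increment of $\sum_iy_iv_i$ in that step has conditional second moment at most $\frac d{d-1}\delta$. For any integer $\ell\ge1$,

$$\frac d{d-1}\le1+\frac1\ell+\mathbf 1\{d\le\ell\}.$$

Since $\Pi(z)=0$, the expected sum of all the $\delta$ is $\Pi(f)$. The expected sum over the steps with $d\le\ell$ equals the expected potential at the first time $d\le\ell$, which is at most $\ell a_1^2/4$. Orthogonality of martingale increments gives

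$$\mathbb E\Big\|\sum_i(f_i-z_i)v_i\Big\|^2\le\Big(1+\frac1\ell\Big)\Pi(f)+\frac{\ell a_1^2}4.$$

This rounding error has mean zero. The omitted part $\sum_{j>M}t_jv_j$ is deterministic and has norm at most $a_{M+1}u$, so the cross term has expectation zero. By (12) and (14), $\Pi(f)+a_{M+1}^2u^2\le V$. The total expected squared error is therefore at most

$$V+\frac V\ell+\frac{\ell a_1^2}4.$$

Since $V>0$, we may take $\ell=\lceil2\sqrt V/a_1\rceil$. The bound is then at most $V+a_1\sqrt V+a_1^2/4$, and some outcome does at least this well. □

### E.4 Proof of Corollary 8

(a) The orthogonal dictionary gives the first inequality. For the maximizer of Section E.1,

$$V\le\sum_{i\le M}a_i^2f_i+a_{M+1}^2u^2.$$

The right side is convex in $(f,u)$. By Lemma 10, it is at most

$$\max_{k\le\min\{M,2D\}}\Big[\frac12\sum_{i\le k}a_i^2+(D-k/2)^2a_{M+1}^2\Big]\le2(DH_2)^2.$$

Now apply (6) and (13).

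(b) By (13) and Corollary 3, $\sqrt V+a_1/2\ge D\Delta_2(D,\infty)=A_{2,2D}/2$. Thus $V\to\infty$ uniformly in $M$, and both bounds in (13) are $(1+o(1))V$.

(c) Here $M=\infty$ and all amplitudes are positive, so (18) forces $\theta>0$ and $u=0$. Write $\theta=K^{-2p}$, so that $f_i=\frac12(1-(i/K)^{2p})_+$. Since $D=\sum_if_i\le K/2$, we have $K\to\infty$. Integral comparison gives

$$D\sim\frac{p}{1+2p}K,\qquad V=\frac14\sum_{i\le K}i^{-2p}\big(1-(i/K)^{4p}\big)\sim\frac{p}{1-4p^2}K^{1-2p}.$$

By Corollary 4, $(D\Delta_2)^2\sim(2D)^{1-2p}/(4(1-2p))$. Hence $V/(D\Delta_2)^2\to2\,(2p/(1+2p))^{2p}$, and part (b) finishes the proof. □

## F Scope and open problems

All results concern additive operations, worst-case targets, and libraries selected from the given dictionary. Three questions remain open.

1. For a general symmetric norm that is not 3-concave, Theorem 5 locates the frontier only within a factor of at most two.
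2. For square-summable spectra, the term $a_1/2$ in (13) can have the same order as $\sqrt V$. We do not determine the coherent leading constant in that regime.
3. Theorem 7 treats the worst dictionary with given amplitudes. It does not give the width of each individual coherent dictionary, or of noncommuting operations.
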